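# Time-Invariant Vector-Field Motion Planning for 3D Nonholonomic Robots Without Exceptional Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback motion planning for 3D rigid-body robots that move only along their heading direction. Existing vector-field planners reach a specified position and heading from almost all initial states. We remove the exceptional set. Consider any number of robots whose set of collision-free joint positions is connected and diffeomorphic to the interior of a compact manifold with boundary. We construct one centralized, continuous, time-invariant feedback that brings all robots to their target positions and attitudes simultaneously, in finite time and without collision, from every initial state. The speeds are arbitrarily close to constant, and any prescribed curvature bound holds outside a layer around the collision set. For one robot in free space, the speed is constant, the curvature bound holds everywhere, and the path exceeds the straight-line distance by at most a fixed multiple of the turning radius. In that setting, we also prove that such a feedback must depend on the roll angle and cannot be axisymmetric. The target is attractive but not Lyapunov stable, which is unavoidable for forward motion.

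## I. Introduction

Fixed-wing aircraft and many underwater vehicles are modelled as rigid bodies with six degrees of freedom and four inputs, namely a surge speed and three angular velocities. Tasks such as landing and docking prescribe both where the vehicle arrives and how it is oriented. A vector field (VF) is a convenient planner for such tasks, because it assigns an input to the current state and needs no clock, memory or replanning.

He, Yao, Sun and Li [1] proposed the dipole VF $(x^2-y^2-z^2,\,2xy,\,2xz)$ together with an attitude tracking law. Their main result [1, Theorems 1 and 2] is asymptotic convergence of the position and heading of one robot in free space, from initial positions outside a half-line. The integral curves are circles. They become arbitrarily sharp near the target and arbitrarily long near the excluded half-line. Their avoidance VFs come without a convergence theorem.

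Other time-invariant designs also leave out some initial states. Aicardi et al. [2] obtained almost global convergence along cusp-free paths. Kim, Todorovski, Diagne and Krstić [3] proved exponential convergence of the full pose with positive surge, in spherical coordinates that exclude a line of positions. In the plane, Qiao et al. [4] imposed a curvature bound, and Xiao et al. [5] added finite-time arrival outside a set of measure zero. The method of [6] preserves the safety of a nominal VF by reshaping it for each admissible initial pose. The smooth regulators of [7] and the navigation functions of [8] have exceptional sets as well.

Topology rules out asymptotic *stabilization* of these robots by continuous time-invariant feedback [9], [10]. The planning problem, however, asks only for *convergence*. We show that convergence needs no exceptional set. The contributions are as follows.

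1. For $N$ robots among known static obstacles, under a mild topological assumption, one continuous centralized feedback reaches the full target poses in finite time from every state in the target's connected component (Theorem 1). A $C^\infty$ version converges asymptotically (Corollary 1).
2. For one robot in free space, this is achieved at unit speed with curvature at most $\kappa$ and path length at most $|p_0-p_d|+C_0/\kappa$. The bound is optimal up to the absolute constant $C_0$ (Theorem 2).
3. For one robot in free space, a locally Lipschitz feedback must fail from some initial state if it ignores roll, or if it is axisymmetric with positive speed and bounded curvature (Theorem 3).

We know of no earlier continuous time-invariant feedback for this model that converges from every initial pose, even without obstacles or a curvature bound. Unlike the laws of [1] and [3], ours is not in closed form, since it uses a Morse function whose existence is proved topologically.

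Several ideas are borrowed. We steer the centres of turning circles as in [12], using Jurdjevic–Quinn damping [11]. A circle through the target is also used in [4] and [5]. Our local capture device is inspired by Wilson's plugs [13] and by Korobov's implicitly defined controllability function [14]. The new step is to route *all* critical circles of the damped motion through the target, saddles included. They are then captured by a device that respects the nonholonomic constraint and does not raise the energy of any trajectory that it misses.

Section II states the problem. Section III treats several robots among obstacles, Section IV treats free space, and Section V concludes.

*Notations:* The Euclidean norm is $|\cdot|$, the standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $a^\wedge b=a\times b$. The derivative of a function $f$ along a VF $X$ is $Xf$. Smooth means $C^\infty$.

## II. Preliminaries and Problem Formulation

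### A. Robot Model

Robot $i\in\{1,\dots,N\}$ has position $p_i\in\mathbb R^3$, attitude $R_i\in\mathrm{SO}(3)$ and kinematics
$$\dot p_i=v_iR_ie_1,\qquad \dot R_i=R_i\Omega_i^\wedge. \tag{1}$$
Its heading is $R_ie_1$. When $v_i>0$, the ratio $|\Omega_i|/v_i$ bounds both the path curvature and the roll per unit length.

### B. Obstacles Description

Let $Q\subseteq\mathbb R^{3N}$ be an open set of allowed joint positions $p=(p_1,\dots,p_N)$. For spherical robots of radius $r_c$ and an obstacle set $\mathcal O$, it is the connected component, containing the target, of
$$\{p:\ \operatorname{dist}(p_i,\mathcal O)>r_c\ \text{for all } i,\quad |p_i-p_j|>2r_c\ \text{for all } i\ne j\}.$$
No controller can reach the target safely from another component.

**Assumption 1.** The set $Q$ is connected and diffeomorphic to the interior of a compact smooth manifold with boundary.

Every connected open semialgebraic set has this property [15, Ch. VI]. The assumption therefore covers any number of robots among finitely many polyhedra, ellipsoids or solid tori, which may overlap.

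The *clearance* $d(p)$ is the distance from $p$ to $\mathbb R^{3N}\setminus Q$ in the norm $\|p\|=\max_i|p_i|$. We set $d=\infty$ if $Q=\mathbb R^{3N}$.

### C. Problem Formulation

Write $g=(p,R)$ for a point of $M=Q\times\mathrm{SO}(3)^N$.

**Motion Planning Problem.** Given $g_d=(p_d,R_d)\in M$, find inputs depending continuously on $g$ alone such that every solution of (1) starting in $M$ stays in $M$ and arrives at $g_d$.

When arrival takes finite time, the task ends at the first arrival.

## III. Cooperative Motion Planning in Obstacle-Cluttered Environments

**Theorem 1.** *Let Assumption 1 hold, and let $g_d\in M$, $\kappa>0$ and $0<\nu<1$. There is a feedback, continuous on $M$ and smooth on $M\setminus\{g_d\}$, with the following properties.*

1. *At every state and for every $i$,*
$$v_1=1,\qquad |v_i-1|\le\nu,\qquad |\Omega_i|\le v_i\max\{\kappa,\ 10/d(p)\}. \tag{2}$$
2. *From every $g_0\in M$, the solution remains in $M$ and reaches $g_d$ at a finite time $T(g_0)$.*
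3. *The function $T$ is bounded on every compact subset of $M$.*

We first let every robot fly a circle and make an energy decrease on the space of circles. We then capture the circles on which the energy can stall, and finally merge their terminal roll angles.

### A. Vector Field Design

*1) Circling field.* The function $\rho_0=\min\{3/\kappa,\ d/3\}$ is $\frac13$-Lipschitz for $\|\cdot\|$. Local mollification and a partition of unity give a smooth function $\rho$ on $Q$ with $|\rho-\rho_0|\le\rho_0/10$ and derivative of norm at most $\frac12$. Extended by zero, $\rho$ is $\frac12$-Lipschitz on $\mathbb R^{3N}$. If $Q=\mathbb R^{3N}$, we take $\rho=3/\kappa$.

Define the centres $c=(c_1,\dots,c_N)$ by
$$c_i=p_i+\rho(c)R_ie_2 .$$
The contraction principle gives a unique solution. If either $p$ or $c$ lies outside $Q$, then $c=p$. Thus $c\in Q$ exactly when $p\in Q$. By the implicit function theorem, $(p,R)\mapsto(c,R)$ is a diffeomorphism of $M$. From now on $\rho$ denotes $\rho(c)$, regarded as a function on $M$.

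Call a VF *admissible* if it is generated through (1) by inputs satisfying
$$v_1=1,\qquad |v_i-1|\le\nu,\qquad |\Omega_i|\le 2v_i/\rho .$$
Since $d(p)\le d(c)+\rho\le\frac{41}{30}d(c)$, we have
$$\frac2\rho\le\frac{20}9\max\Big\{\frac\kappa3,\frac3{d(c)}\Big\}\le\max\Big\{\kappa,\frac{10}{d(p)}\Big\}.$$
Hence admissible VFs satisfy (2).

Let $X_0$ be given by $v_i=1$ and $\Omega_i=e_3/\rho$. Substitution in (1) shows that its solutions have constant $c$ and $R_i(t)=R_i(0)\exp(te_3^\wedge/\rho)$. Its orbits are therefore the fibres of a circle bundle
$$\Pi_0:M\to\mathcal B=Q\times\big(\mathrm{SO}(3)^N/S^1\big).$$
The base $\mathcal B$ is a connected manifold of dimension $6N-1$.

Let $Y_{ij}$ be the VF that rotates robot $i$ with $\Omega_i=e_j$ and keeps everything else fixed.

**Lemma 1.** *Let $f$ be smooth with $X_0f=0$ on an open set. If all $Y_{ij}f$ vanish on an open arc of an $X_0$-orbit in that set, then $df=0$ on the arc.*

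*Proof.* Let $D_{ij}$ translate robot $i$ along $R_ie_j$, so that $X_0=\sum_i(D_{i1}+Y_{i3}/\rho)$. If $Wf$ vanishes on the arc for some VF $W$, then so does $[X_0,W]f=X_0(Wf)$. Modulo the span of the rotation fields,
$$[X_0,Y_{i3}]=-D_{i2},\qquad [X_0,Y_{i2}]=D_{i3},\qquad [X_0,D_{i2}]=-D_{i1}/\rho .$$
So all $D_{ij}f$ vanish on the arc too. The $D_{ij}$ and $Y_{ij}$ span the tangent space. ∎

*2) Straight flight near the target.* Define $x_i,\varphi_i\in\mathbb R$ and $w_i,s_i\in\mathbb R^2$ by
$$R_{di}^{\rm T}(p_i-p_{di})=(x_i,w_i),\qquad R_{di}^{\rm T}R_i=H(s_i)\exp(\varphi_ie_1^\wedge),\qquad |\varphi_i|<\pi .$$
Here $H(s)$ is the shortest rotation taking $e_1$ to the direction of $(1,s)$. This gives a chart centred at $g_d$. In it, the nonholonomic constraint reads $\dot w_i=s_i\dot x_i$, and $\Omega_i$ is linear in $(\dot s_i,\dot\varphi_i)$ with smooth coefficients.

Fix an open neighbourhood $U$ of $g_d$ whose closure $\overline U$ is compact in this chart. Every $X_0$-orbit leaves $\overline U$, since the headings reverse along it. Let $S$ denote straight flight, given by $v_i=1$ and $\Omega_i=0$.

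**Lemma 2.** *There are a diffeomorphism $\Phi$ of $M$, compactly supported in $U$, and a smooth admissible VF $X_1$ whose orbits are the images under $\Phi$ of those of $X_0$. Moreover, $X_1=X_0$ outside $U$ and $X_1=S$ near $g_d$.*

The proof is in the Appendix.

The orbits of $X_1$ are the fibres of $\Pi=\Pi_0\circ\Phi^{-1}$, and each of them leaves $\overline U$. Put
$$\tau_i=x_i\sqrt{1+|s_i|^2},\qquad \sigma_i=\tau_i-\tau_1,\qquad a_i=w_i-x_is_i,$$
$$\xi=(a,s,\sigma_2,\dots,\sigma_N,\varphi)\in\mathbb R^{6N-1}.$$
Then $(\tau_1,\xi)$ are coordinates in which $S=\partial/\partial\tau_1$. Near $g_d$, the submersion $\Pi$ depends only on $\xi$, so $\xi$ is a chart of $\mathcal B$.

Admissibility is unchanged by a common change of the units of length and time. We may therefore assume that, for some $r_b>0$, the *box*
$$\mathcal K=\{|\tau_1|\le3,\ |\xi|\le r_b\}$$
has a neighbourhood in $U$ on which $X_1=S$ and distinct values of $\xi$ give distinct fibres. We call $\tau_1=-3$ its *entry face* and $\tau_1=3$ its *exit face*.

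*3) Descent field.* Let $0<r<r_b/4$. The value of $r$ is fixed in Section III-C.

**Lemma 3.** *There is a smooth proper function $V$ on $\mathcal B$, bounded below, whose only critical points are finitely many points $\xi^k=(0,0,0,\varphi^k)$ with $|\varphi^k|<r/2$. Near $\xi^k$,*
$$V=V_k+\sum_{i=1}^N\sum_{j=1}^2\pm(a_{ij}^2+s_{ij}^2)+\sum_{i=2}^N\pm\sigma_i^2+\sum_{i=1}^N\pm(\varphi_i-\varphi_i^k)^2, \tag{3}$$
*with a constant $V_k$ and a separate sign for each term. Outside a compact set, $V$ can be made equal to any smooth proper $V_0\ge0$ whose critical set is compact.*

*Proof.* Such a $V_0$ exists. Use Assumption 1 to take a function on $Q$ that is the reciprocal of a collar coordinate near the boundary, and pull it back to $\mathcal B$. A compactly supported perturbation makes $V_0$ a Morse function with finitely many critical points. Choose equally many distinct noncritical points $\xi^k$ of the stated form.

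Formula (3) has $2N$ terms of rank two and $2N-1$ terms of rank one. Its signs can therefore realize every index from $0$ to $6N-1$. By the Morse lemma, each critical point has a chart in which the function takes the form (3).

We use the disc theorem [16, Ch. 8, Theorem 3.1]. Two embeddings of a closed top-dimensional disc in a connected manifold without boundary differ by a compactly supported diffeomorphism, provided their orientations agree when the manifold is orientable. Reflecting one Morse coordinate preserves (3), so the proviso can be met.

For each $k$ in turn, carry a small disc of the $k$-th Morse chart onto the corresponding disc about $\xi^k$. Do this in the complement of the other current critical points, which is connected. Their neighbourhoods are then unaffected. Transporting the function by these diffeomorphisms gives $V$. ∎

Let $f=V\circ\Pi$, which is proper and bounded below. Choose a smooth $\mu\ge0$ that vanishes exactly on $\overline U$ and satisfies $\mu\,|(Y_{i1}f,Y_{i2}f,Y_{i3}f)|\le1/\rho$ for all $i$. Define
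$$X_2=X_1-\mu\sum_{i,j}(Y_{ij}f)Y_{ij},\qquad\text{so that}\qquad X_2f=-\mu\sum_{i,j}(Y_{ij}f)^2. \tag{4}$$
This VF is admissible and equals $S$ near $\mathcal K$. Equation (4) and Lemma 1, applied on $M\setminus\overline U$, give the following property.

**(D)** *If $f$ is constant on a nontrivial arc of $X_2$, then the arc is an arc of $X_1$. If the arc also meets $M\setminus\overline U$, it lies in a critical fibre $\Pi^{-1}(\xi^k)$.*

### B. Capture Field Design

Each critical fibre passes through the target positions with the target headings. We now capture a whole tube around it while conserving the energy. In this subsection $(x,w,s,\varphi)$ ranges over $\mathbb R^{6N}$, and $G=\{(x,w,s)\ne0\}$.

**Lemma 4.** *There is a constant $C\ge1$ such that the following holds for each $k$ and all small $\eta>0$. Put*
$$P_k=\{|\tau_1|\le2,\ |\xi-\xi^k|\le C\eta\}.$$
*There are $\delta\in(0,\eta^2)$, a smooth function $F^k$ on $G$, and a smooth VF $X^k$ on $G$ satisfying the nonholonomic constraint with $v_1=1$ and $\dot\varphi=0$, such that:*

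1. *$X^kF^k=0$, and $F^k$ is bounded on $P_k\cap G$. Outside $P_k$, $X^k=S$ and $F^k$ is the right side of (3).*
2. *The quantities $v_i-1$, $\dot s_i$ and $\dot\tau_1-1$ are uniformly $O(\eta)$, and they tend to zero as $(x,w,s)\to0$.*
3. *A trajectory starting with $\tau_1=-3$ and $|\xi-\xi^k|^2\le\delta$ cannot reach $\tau_1=0$ within $G$.*

*Proof.* *Step 1: a family of conservative fields.* Take a smooth nondecreasing $\chi$ with $\chi(q)=0$ for $q\le\frac14$ and $\chi(q)=1$ for $q\ge1$. For a scalar $x$ and $\varepsilon\in[0,1]$ with $q=x^2+\varepsilon>0$, write $\chi=\chi(q)$ and set
$$A=(1-\chi)q^3+\chi\sqrt{1+x^2},\qquad \omega=\frac{1-\chi}{q}+\frac{\chi}{1+x^2},\qquad B=(1-\chi)q+\chi .$$
Primes denote $\partial/\partial x$. For robot $i$, the functions $A,\omega$ are evaluated at $(x_i,\varepsilon)$. The function $B$ is always evaluated at $(\tau_1,\varepsilon)$. Define
$$\alpha_i=\frac{w_i}{A},\qquad \beta_i=\frac{s_i-A'\alpha_i}{A\omega},$$
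$$E(g,\varepsilon)=\sum_{i,j}(\alpha_{ij}^2+\beta_{ij}^2)+\sum_{i\ge2}\frac{\sigma_i^2}{B^2}+\sum_i(\varphi_i-\varphi_i^k)^2. \tag{5}$$
Let $S_\varepsilon$ be the VF with $\dot\varphi_i=0$, $dw_i/dx_i=s_i$ and
$$\frac{ds_i}{dx_i}=u_i:=(A''-A\omega^2)\alpha_i+(2A'\omega+A\omega')\beta_i,$$
$$v_i=\Big(1+\frac{\sigma_iB'}B\Big)\frac{m_1}{m_i},\qquad m_i=1+\frac{x_i\,s_i\cdot u_i}{1+|s_i|^2}.$$
It will be used only where all $m_i$ are close to one. Note that $v_1=1$, since $\sigma_1=0$.

For fixed $\varepsilon$, differentiation gives
$$\frac{d\alpha_i}{dx_i}=\omega\beta_i,\qquad \frac{d\beta_i}{dx_i}=-\omega\alpha_i,\qquad \dot\tau_i=v_im_i,\qquad \dot\sigma_i=\frac{\sigma_iB'}{B}\dot\tau_1 .$$
Thus $S_\varepsilon$ conserves each term of (5) separately.

For $q\ge1$, both coefficients in $u_i$ vanish, and
$$\alpha_i=\frac{a_i+x_is_i}{\sqrt{1+x_i^2}},\qquad \beta_i=\frac{s_i-x_ia_i}{\sqrt{1+x_i^2}} .$$
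Since also $|\tau_1|\ge|x_1|$, we obtain:

(∗) If $\varepsilon=1$, or if $|x_i|\ge1$ for all $i$, then $S_\varepsilon=S$ and the terms of (5) equal the unsigned terms of (3).

For $q\le\frac14$, the coefficients in $u_i$ are $6q^2+24x_i^2q-q$ and $10x_iq$. By compactness of the range $\frac14\le q\le1$, there is a constant $C_1$ with
$$|u_i|\le C_1(x_i^2+\varepsilon)(|\alpha_i|+|\beta_i|). \tag{6}$$

*Step 2: a one-sided estimate.* We claim that, for some constant $C_2>0$,
$$\partial_\varepsilon E\le C_2E. \tag{7}$$
For $q\le\frac14$, we have $\alpha_i=w_i/q^3$ and $\beta_i=s_i/q^2-6x_iw_i/q^3$. Since $|x_i|\le\frac12$,
$$\partial_\varepsilon\big(|\alpha_i|^2+|\beta_i|^2\big)=\frac2q\big(-3|\alpha_i|^2-2|\beta_i|^2+6x_i\,\alpha_i\cdot\beta_i\big)\le0 .$$
For $\frac14\le q\le1$, the maps $(w_i,s_i)\mapsto(\alpha_i,\beta_i)$ form a smooth compact family of linear isomorphisms, so the derivative is at most a constant times $|\alpha_i|^2+|\beta_i|^2$. For $q\ge1$ it is zero. Finally, $B$ is nondecreasing in $\varepsilon$. This proves (7).

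*Step 3: choosing $\varepsilon$ by feedback.* Let $\eta<\frac12$. Choose $\delta\in(0,\eta^2)$ and a smooth nondecreasing $\theta:\mathbb R\to[0,1]$ such that
$$\theta(L)=0\iff L\le\delta,\qquad \theta(L)=1\ \text{ for } L\ge\eta^2,\qquad L\theta'(L)\le\frac1{2C_2}.$$
A fixed smooth step function of $\ln(L/\delta)/\ln(\eta^2/\delta)$ works when $\delta$ is small enough. For $g\in G$, consider the equation
$$L=E(g,\theta(L)). \tag{8}$$
Its right side is defined for all $L$ if no $x_i$ vanishes, and for $L>\delta$ otherwise. By (7), the derivative of $L-E(g,\theta(L))$ at any root is at least $1-C_2L\theta'(L)\ge\frac12$. So there is at most one root.

The difference $L-E(g,\theta(L))$ is positive for large $L$. If no $x_i$ vanishes, it is nonpositive at $L=0$, so a root exists. Suppose instead that some $x_i=0$, and let $\varepsilon\downarrow0$. There are three cases.

- If $x_1\ne0$, then $\sigma_i=-\tau_1$ and $B(\tau_1,0)\le2|\tau_1|$. Hence $\liminf E\ge\frac14$.
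- If $x_1=0$ and some $x_j\ne0$, then $\sigma_j\ne0$ and $B\to0$. Hence $E\to\infty$.
- If all $x_j=0$, then $(w,s)\ne0$, with $\alpha=w/\varepsilon^3$ and $\beta=s/\varepsilon^2$. Hence $E\to\infty$.

Since $\delta<\frac14$, a root exists in each case. By uniqueness and the implicit function theorem, (8) defines a smooth function $L\ge0$ on $G$, and
$$L(g)>\delta\quad\text{whenever some }x_i=0. \tag{9}$$

Set $X^k(g)=S_{\theta(L(g))}(g)$. Let $F^k$ be $V_k$ plus the terms of (5), taken with the signs in (3) and evaluated at $\varepsilon=\theta(L(g))$.

*Step 4: verification.* Where $L\ge\eta^2$, (∗) gives $X^k=S$. Where $L\le\eta^2$, each of $|\alpha_i|$, $|\beta_i|$, $|\sigma_i|/B$ and $|\varphi-\varphi^k|$ is at most $\eta$.

The functions $A$, $A'$ and $A\omega$ are bounded for $|x_i|\le1$, and $B,B'$ are bounded everywhere. For $|x_i|\ge1$ we have $u_i=0$ and the explicit formulas of Step 1. Hence, on $\{L\le\eta^2\}$, the quantities $\xi-\xi^k$, $u_i$, $m_i-1$ and $v_i-1$ are $O(\eta)$. In particular, $X^k$ is well defined and smooth for small $\eta$, and the bounds in 2) hold.

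If $L\le\eta^2$ and some $|x_i|\le1$, then $|\tau_1|\le|\tau_i|+|\sigma_i|\le2$. So such points lie in $P_k$ for a suitable $C$. Outside $P_k$, (∗) therefore shows that $X^k=S$, that $F^k$ is given by (3), and that $L=|\xi-\xi^k|^2$. Everywhere on $G$,
$$|F^k-V_k|\le L\le\max\{\eta^2,|\xi-\xi^k|^2\}.$$

Differentiating (8) along $X^k$ gives $(1-\theta'\partial_\varepsilon E)\dot L=0$, so $\dot L=0$. Thus $\varepsilon$ is constant along trajectories, and Step 1 gives $X^kF^k=0$. This proves 1). Conservation of $L$ and (9) prove 3).

For the limits in 2), take a sequence with $(x,w,s)\to0$ and $L\le\eta^2$, and pass to a subsequence on which $\varepsilon$ converges. If its limit is zero, then $u_i\to0$ by (6). Otherwise $\alpha_i,\beta_i\to0$, and again $u_i\to0$. Also $B'\to0$ while $|\sigma_i|/B\le\eta$. Hence $m_i\to1$ and $v_i\to1$. ∎

### C. Controller Design

Choose $\eta$ so small that the following hold:

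- the balls $|\varphi-\varphi^k|\le C\eta$ are disjoint and lie in $|\varphi|<r$;
- each $P_k$ lies in the interior of $\mathcal K$, and (3) is valid on a neighbourhood of it;
- $\dot\tau_1\ge\frac12$ for every $X^k$.

Put
$$Z=\{(x,w,s)=0,\ |\varphi|\le r\}.$$
On $M\setminus Z$, define $(X_3,F)=(X^k,F^k)$ in each $P_k$ and $(X_3,F)=(X_2,f)$ elsewhere. By Lemma 4 and (4), both are smooth, $F-f$ is bounded, and $X_3F\le0$. Say that a trajectory *terminates* if it converges to a point of $Z$ in finite time.

**Lemma 5.** *Every trajectory of $X_3$ terminates. For each compact $K_0\subset M$, the termination time is bounded on $K_0\setminus Z$.*

*Proof.* The function $F$ is nonincreasing and $F-f$ is bounded. So trajectories from $K_0\setminus Z$ stay in one compact sublevel set $K$ of $f$. The VF $X_3$ is bounded on $K\setminus Z$, so each of them exists for all positive time or terminates. We establish three facts.

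(a) *Within time $12$, a trajectory in $\mathcal K$ terminates or reaches the exit face. It terminates if it starts on the entry face with $|\xi-\xi^k|^2\le\delta$.*

Indeed, $\dot\tau_1\ge\frac12$ in $\mathcal K$, and $\xi$ is constant near $|\xi|=r_b$. This gives the first assertion. For the second, $\varphi$ is constant in $\mathcal K$, so the trajectory meets no $P_l$ with $l\ne k$ and satisfies $|\varphi|<r$. It is therefore a trajectory of $X^k$ in $G$, and Lemma 4 prevents it from reaching the exit face.

(b) *There are $T_1,\gamma_1>0$ such that, within time $T_1$, every trajectory from $K\setminus Z$ meets $\mathcal K$ or loses at least $\gamma_1$ of $F$.*

Outside $\mathcal K$ we have $(X_3,F)=(X_2,f)$, so it suffices to consider $X_2$. By (D), an $X_2$-trajectory on which $f$ never decreases is a critical fibre, and so enters the interior of $\mathcal K$. A strict loss by a given time and entry into that interior are both open conditions on the initial point. Compactness of $K$ gives uniform constants.

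(c) *There are $T_2,\gamma_2>0$ such that, within time $T_2$, every trajectory from the exit face terminates or loses at least $\gamma_2$ of $F$.*

Fix a point of the exit face and follow its trajectory until it first returns to $\mathcal K$, or forever if it does not return. This is an $X_2$-arc that avoids every $P_k$. If $f$ decreases on it, then all nearby trajectories lose a fixed amount in a fixed time.

Otherwise (D) shows that the arc follows a fibre. That fibre meets $\mathcal K$ in a single segment, so the arc covers the rest of the fibre and leaves $\overline U$. By (D) again, the fibre is critical, and the arc ends on the entry face at some $\xi^k$. Nearby trajectories cross that face with $|\xi-\xi^k|^2<\delta$, and they terminate by (a). Compactness of the exit face proves (c).

Consequently, in every period of length $T_1+12+T_2$, a trajectory terminates or loses at least $\min\{\gamma_1,\gamma_2\}$. Since $F$ is bounded on $K\setminus Z$, the lemma follows. ∎

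All points of $Z$ have the correct positions and headings. It remains to correct the roll angles.

*Proof of Theorem 1.* Before choosing $r$, fix a smooth bump function $\lambda_1(x,w,s)\in[0,1]$ that equals one only at the origin. Take its support so small that $\operatorname{supp}\lambda_1\times\{|\varphi|\le r_b/2\}$ lies in the interior of $\mathcal K$. Fix also a smooth nonincreasing $\lambda_2$ that equals one exactly on $(-\infty,1]$ and vanishes on $[2,\infty)$. Define
$$\Psi(x,w,s,\varphi)=(x,w,s,\Lambda\varphi),\qquad \Lambda=1-\lambda_1(x,w,s)\,\lambda_2(|\varphi|/r),$$
and extend $\Psi$ by the identity to a smooth proper map of $M$.

The factor $\Lambda$ vanishes exactly on $Z$. The radial map $|\varphi|\mapsto\Lambda|\varphi|$ has derivative at least $\Lambda$ and is the identity for $|\varphi|\ge2r$. Hence $\Psi(Z)=\{g_d\}$, and $\Psi$ maps $M\setminus Z$ diffeomorphically onto $M\setminus\{g_d\}$.

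Let $X=\Psi_*X_3$. The map $\Psi$ preserves positions and headings. So $X$ satisfies the nonholonomic constraint, with the same speeds and the same $\dot s_i$ as $X_3$. In $\mathcal K$, its roll rate is
$$-(X_3\lambda_1)\,\lambda_2(|\varphi|/r)\,\varphi=O(r). \tag{10}$$
Therefore $\Omega_i=O(r+\eta)$ and $v_i=1+O(\eta)$ in $\mathcal K$, with constants independent of $r$ and $\eta$. Outside $\mathcal K$ we have $X=X_2$. Choosing first $r$ small, then $V$ and $\mu$, and then $\eta$ small makes $X$ admissible.

As the state tends to $g_d$, we have $(x,w,s)\to0$. Lemma 4 gives $v_i\to1$ and $\dot s_i\to0$. The roll rate (10) also tends to zero, since $d\lambda_1(0)=0$. The inputs thus extend continuously to $g_d$ by $v_i=1$ and $\Omega_i=0$. This proves 1).

The trajectories of $X$ are the images of those of $X_3$, and $\Psi$ is proper. Hence 2) and 3) follow from Lemma 5. ∎

**Corollary 1.** *Under Assumption 1, there is a feedback, smooth on all of $M$, whose solutions all stay in $M$ and converge to $g_d$ as $t\to\infty$. It has $0<v_i\le1+\nu$ on $M\setminus\{g_d\}$ and satisfies the bound on $\Omega_i$ in (2).*

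*Proof.* Let $(v,\Omega)$ be the feedback of Theorem 1. Let $\{\psi_n\}$ be a locally finite partition of unity on $M\setminus\{g_d\}$ with compact supports. Choose $k_n\in(0,1]$ so that $k_n\psi_n(v,\Omega)$ has $C^n$ norm at most $2^{-n}$.

The sum of these terms is smooth on $M$ and vanishes at $g_d$. Elsewhere it equals $(v,\Omega)$ times a function with values in $(0,1]$. Its solutions therefore traverse the same paths, and they approach the equilibrium $g_d$ as $t\to\infty$. ∎

**Remark 1.** Lyapunov stability cannot be added when $v_i\ge0$. A robot placed just ahead of its target with the correct attitude must turn by more than $\pi/2$ before it can come back. In particular, Corollary 1 is consistent with Brockett's theorem [9].

**Remark 2.** The term $10/d$ in (2) cannot in general be replaced by $O(d^{-\gamma})$ with $\gamma<1$. Consider a robot heading straight at a flat wall from a small distance $d_0$. While it has turned by less than $\pi/3$, we have $\dot d\le-v/2$. It can then turn by only $O(d_0^{1-\gamma})+O(d_0)$ before impact.

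## IV. Motion Planning in Obstacle-Free Environments

In this section $N=1$ and $Q=\mathbb R^3$, the setting of the main result of [1]. After a rigid motion, $p_d=0$ and $R_d=I$. Theorem 1 gives $v\equiv1$ and $|\Omega|\le\kappa$, so the arrival time equals the path length.

### A. Path Length

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $\kappa>0$, the feedback of Theorem 1 can be chosen to satisfy*
$$T(p_0,R_0)\le|p_0|+C_0/\kappa\qquad\text{for all }(p_0,R_0)\in\mathbb R^3\times\mathrm{SO}(3).$$

*Proof.* By scaling, it suffices to treat $\kappa=3$. Then $\rho=1$ and $c=p+Re_2$. In Lemma 3, take $V=|c|$ outside a compact set. Write $\ell=|c|$ and $b=-R^{\rm T}c/\ell$. For large $\ell$,
$$(Y_{11}f,Y_{12}f,Y_{13}f)=(-b_3,0,b_1).$$
This vector has norm at most one, so we may take $\mu=1$ outside a compact set. Thus, for some $\ell_0\ge4$, the feedback on $\{\ell\ge\ell_0\}$ is
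$$v=1,\qquad \Omega=(b_3,\ 0,\ 1-b_1).$$
There $R^{\rm T}\dot c=b-b_2e_2$ and $\dot b=-\Omega\times b+b_2(e_2-b_2b)/\ell$. In particular,
$$\dot\ell=-1+b_2^2,\qquad \dot b_1=(1-b_1)b_2-\frac{b_1b_2^2}{\ell},\qquad \dot b_2=1-b_1-b_2^2+\frac{b_2(1-b_2^2)}{\ell}.$$

Suppose that $\ell\ge\ell_0$ on $[0,t]$, and let $J=\int_0^tb_2^2$. We show that $J<23$. The set $\{b=e_1\}$ is invariant and gives $J=0$, so assume $b\ne e_1$ throughout.

At a zero of $b_2$ we have $\dot b_2=1-b_1>0$. Hence $b_2$ changes sign at most once. The function $n=|b-e_1|=\sqrt{2(1-b_1)}$ satisfies $|b_2|\le n\le2$ and
$$\dot n=-\frac{nb_2}2+\frac{b_1b_2^2}{\ell n}.$$
It follows that
$$\operatorname{sgn}(b_2)\,\dot n\le-\frac{b_2^2}2+\frac{|b_2|}\ell\le-\frac{b_2^2}4+\frac1{\ell^2}.$$
The integral of the left side is at least $-4$, since there are at most two intervals of constant sign. Using $1=-\dot\ell+b_2^2$, we obtain
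$$J\le16+4\int_0^t\frac{-\dot\ell+b_2^2}{\ell^2}\le16+\frac4{\ell_0}+\frac{4J}{\ell_0^2}\le17+\frac J4 .$$
Therefore $J<23$, and
$$t=\ell(0)-\ell(t)+J\le|p_0|+20 .$$
So every trajectory meets the compact set $\{\ell\le\ell_0\}$ by time $|p_0|+20$. By Theorem 1, the remaining time is at most a constant $T_*$. Rescaling gives $C_0=3(20+T_*)$. ∎

**Remark 3.** Neither term of the bound can be dropped. Every path has length at least $|p_0|$, and a robot at the target position with the opposite heading needs length at least $\pi/\kappa$. We have not determined the best value of $C_0$.

### B. Necessity of Symmetry Breaking

Roll does not affect the velocity, and the position-and-heading task is symmetric about the target axis. It is natural to build one of these symmetries into the controller. The next theorem shows that this leaves an exceptional set, even when the terminal roll is free. Its proof adapts the classical index obstruction to stabilization; see [9] and [10].

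Let $\Gamma=\{p=0,\ Re_1=e_1\}$.

**Theorem 3.** *Consider a feedback that is locally Lipschitz on $M\setminus\Gamma$ and satisfies one of the following conditions.*

1. *With $h=Re_1$, both $v$ and $\dot h$ depend only on $(p,h)$.*
2. *$v>0$, $|\Omega|\le\kappa v$, and the inputs are invariant under $(p,R)\mapsto(Op,OR)$ for every rotation $O$ about $e_1$.*

*Then some solution starting outside $\Gamma$ does not converge to $\Gamma$, in finite or infinite time.*

*Proof.* The closed loop projects to a locally Lipschitz VF $W$ on $(\mathbb R^3\times S^2)\setminus\{o\}$, where $o=(0,e_1)$. In case 1) the projection is $(p,h)$, and $\dot p=vh$. In case 2) it is $(z,R^{\rm T}e_1)$ with $z=R^{\rm T}p$, and
$$e_1\cdot\dot z=v-e_1\cdot(\Omega\times z)\ge v(1-\kappa|z|).$$
In both cases, near $o$ the VF $W$ is never a nonzero multiple of $(e_2,0)$.

Suppose that every solution converges to $o$. Then $W$ has no zeros. Multiply $W$ by a positive function as in Corollary 1, using Lipschitz norms. This gives a complete locally Lipschitz VF on $\mathbb R^3\times S^2$ whose only zero is the globally attractive point $o$. Near $o$ it omits the directions $\pm(e_2,0)$, so its index at $o$ is zero.

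A globally attractive point of a flow on a locally compact metric space lies in a compact globally asymptotically stable set [17, Ch. V]. Such a set has a smooth proper Lyapunov function with negative derivative outside the set [18].

A positive sublevel set of this function is a compact five-dimensional manifold with boundary, and the VF points strictly inward along that boundary. The flow deformation retracts $\mathbb R^3\times S^2$ onto it, so its Euler characteristic is $2$. By the Poincaré–Hopf theorem, the index at $o$ is $-2$. This is a contradiction. ∎

**Remark 4.** The Euler characteristic of $Q\times\mathrm{SO}(3)^N$ is zero for every $Q$ satisfying Assumption 1. This is why the obstruction disappears in Theorem 1, whatever the obstacles are.

## V. Conclusion

For 3D nonholonomic robots in a static environment satisfying Assumption 1, a single continuous time-invariant feedback achieves collision-free, finite-time arrival at the full target poses from every initial state. For one robot in free space, it does so at constant speed, with bounded curvature and bounded excess length. The construction is centralized and requires knowledge of the environment. Efficient computation of the function in Lemma 3, distributed implementations and moving obstacles remain to be studied.

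## Appendix: Proof of Lemma 2

Parametrize the section $\{x_1=0\}$ near $g_d$ by $y\in\mathbb R^{6N-1}$, with $y=0$ at $g_d$. In this appendix, $x$ denotes the scalar $x_1$, used as the parameter along trajectories.

Let $(p^0,\varphi^0)(x,y)$ and $(p^S,\varphi^S)(x,y)$ be the positions and roll angles along the trajectories of $X_0$ and $S$ through $y$. Restrict $(x,y)$ to a small product neighbourhood on which both families are flow boxes in $U$. The two families have the same positions, attitudes and linear velocities at $x=0$. Hence
$$p^S-p^0=x^2\Delta(x,y),\qquad \varphi^S-\varphi^0=x\,\Theta(x,y), \tag{11}$$
with $\Delta$ and $\Theta$ smooth. Also $\partial_x^2p^S=0$ and $\partial_x\varphi^S=0$.

Fix a bump function $\psi(y)\in[0,1]$, compactly supported in the range of $y$ and equal to one near $0$. Fix a smooth $\gamma:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. For small $\vartheta>0$, put
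$$\zeta(x,y)=\psi(y)\,\gamma\big(\vartheta\ln(|x|/\vartheta)\big),\qquad \zeta(0,y)=\psi(y).$$
This function is smooth, equals one near $(0,0)$, and vanishes for $|x|\ge\vartheta$. Moreover, $x\partial_x\zeta$ and $x^2\partial_x^2\zeta$ are $O(\vartheta)$, as are their first $y$-derivatives.

Define
$$\tilde p=(1-\zeta)p^0+\zeta p^S,\qquad \tilde\varphi=(1-\zeta)\varphi^0+\zeta\varphi^S,\qquad \tilde s_i=\frac{\partial_x\tilde w_i}{\partial_x\tilde x_i}.$$
These curves satisfy the nonholonomic constraint, and $\tilde x_1=x$. By (11), $(\tilde p,\partial_x\tilde p,\tilde\varphi)$ differs from $(p^0,\partial_xp^0,\varphi^0)$ by $O(\vartheta)$ in the $C^1$ norm in $y$, uniformly in $x$.

Let $\Phi$ send the old state at $(x,y)$ to the new one. It preserves each slice $\{x_1=x\}$, and on each slice it is a compactly supported $C^1$-small perturbation of the identity. For small $\vartheta$, it is therefore a diffeomorphism of $M$ supported in $U$.

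Let $X_1$ be tangent to the new curves, normalized by $v_1=1$. It equals $X_0$ outside $U$. It equals $S$ where $\zeta$ is identically one, and the corresponding states fill a neighbourhood of $g_d$.

It remains to check admissibility. From (11),
$$\partial_x^2\tilde p=(1-\zeta)\partial_x^2p^0+O(\vartheta),\qquad \partial_x\tilde\varphi=(1-\zeta)\partial_x\varphi^0+O(\vartheta).$$
The speeds are $v_i=|\partial_x\tilde p_i|/|\partial_x\tilde p_1|=1+O(\vartheta)$. The angular velocities are linear in $(\partial_x^2p,\partial_x\varphi)$, with coefficients smooth in $(\partial_xp,\varphi)$. Hence
$$\Omega_i=(1-\zeta)e_3/\rho+O(\vartheta).$$
Since $\Phi$ moves points by $O(\vartheta)$, the VF $X_1$ is admissible for small $\vartheta$. ∎
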